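# Convergence and Worst-Case Utility Gap of Adaptive CSMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collision-free model of a wireless network with $L$ links, adaptive CSMA with parameter $V$ is known to come within $O(L/V)$ of the optimal total utility. We sharpen this guarantee for the same algorithm and for smooth, strongly concave utilities. On bipartite interference graphs of bounded degree, the gap is $O(L\log^2V/V^2)$, and every link is within $O((\log V+\log\log L)/V)$ of its optimal rate. Both orders are sharp. On general graphs, the gap is $O(\log^2V/V^2)$ with a network-dependent constant, and the worst case keeps the order $L/V$ precisely up to $V=L^{\Theta(L)}$. For concave unbounded weight functions, we also prove convergence with no cap on the virtual queues.

## I. Model and Algorithm

### A. Network model and utility gap

The $L$ links of a saturated network are the vertices of an interference graph. Its independent sets form the set $\mathcal N\subset\{0,1\}^L$ of schedules, and $\Gamma=\operatorname{conv}\mathcal N$ is the rate region. Let $U:(0,\infty)\to\mathbb R$ be increasing, strictly concave and $C^1$, and put $U(0)=U(0+)$. We write $\bar\gamma$ for the maximizer of
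$$F(\gamma)=\sum_l U(\gamma_l),\qquad \gamma\in\Gamma .$$
Our quantitative results use strong concavity:

**(SC)** $U$ is $C^2$ and $U''\le-\kappa<0$ on $(0,1]$.

Every $\alpha$-fair utility with $\alpha>0$ satisfies (SC) with $\kappa=\alpha$. Under (SC),
$$F(\bar\gamma)-F(\gamma)\ge\tfrac\kappa2\|\gamma-\bar\gamma\|_2^2\qquad(\gamma\in\Gamma).\tag{1}$$

Let $H(\gamma)$ be the largest entropy of a distribution on $\mathcal N$ with mean $\gamma$. The adaptive CSMA of Jiang and Walrand [2] targets the maximizer $\gamma^\star$ of $VF+H$. Its *utility gap* is
$$\delta(V)=F(\bar\gamma)-F(\gamma^\star).$$

Liu, Yi, Proutière, Chiang and Poor [1] proved convergence with fixed slots and capped virtual queues, together with $\delta(V)\le\log|\mathcal N|/V$. Jiang, Shah, Shin and Walrand [3] obtained convergence and the same bound without a cap, using slots of growing length. The Bethe scheme of [4] also carries an error term of order $L/V$. Entropic penalties have been analyzed for linear programs [5], [6] and for quadratic programs [7]. Closest to our general bound is the work of Straszak and Vishnoi [8] on maximum-entropy distributions, whose truncation argument we borrow.

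Our main aim is to determine how the gap depends jointly on $V$ and on the network size. Theorem 1 strengthens the theorem of [1] on every network. Theorems 2 and 3 give matching upper and lower bounds for bipartite and for general networks.

### B. Adaptive CSMA algorithm

We use the continuous-time model with exponential timers. An idle link $l$ with no active neighbor starts transmitting at rate $\mu^{-1}e^{\nu_l}$, and an active link stops at rate $\mu^{-1}$. For fixed $\nu$, the stationary distribution and the service rates are
$$\pi^\nu(m)=e^{\nu\cdot m-A(\nu)},\qquad A(\nu)=\log\sum_{m\in\mathcal N}e^{\nu\cdot m},\qquad s(\nu)=\nabla A(\nu).$$
We use the following standard facts [9]. The map $s$ is a bijection from $\mathbb R^L$ onto the interior of $\Gamma$, and $H(s(\nu))$ is the entropy of $\pi^\nu$. The function $H$ is concave and continuous on $\Gamma$, and
$$H(\gamma)=\inf_\nu\{A(\nu)-\nu\cdot\gamma\},\qquad \nabla H(s(\nu))=-\nu.\tag{2}$$

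Fix a $C^1$ weight function $W\ge0$ with $W'>0$, deterministic step sizes $b[t]\ge0$, and $\bar x\ge1$. Let $x(\nu)$ maximize $VU(y)-\nu y$ over $y\in[0,\bar x]$. For $\bar x$ large enough, this is the function $U'^{-1}(\nu/V)$ of [1].

**Algorithm 1** ([1], [2]).

1. In the unit slot $t$, link $l$ uses $\nu_l[t]=W(q_l[t])$ and measures its transmission time $S_l[t]$.
2. It then sets
$$q_l[t+1]=\Big[q_l[t]+\frac{b[t]}{W'(q_l[t])}\big(x(\nu_l[t])-S_l[t]\big)\Big]_{q^{\min}}^{q^{\max}},$$
where the brackets denote projection onto $[q^{\min},q^{\max}]$.

## II. Convergence Proof

A suitable cap $q^{\max}$ depends on the network, so we would like to remove it. The obstacle is that mixing times are then unbounded. We control the queues by a one-slot drift estimate that needs no mixing.

Write $\gamma[t]=t^{-1}\sum_{i<t}S[i]$ and $\nu^\star_l=VU'(\gamma^\star_l)$. Let $R$ be such that $\Gamma$ is described by inequalities $a_i\cdot\gamma\le c_i$ with integer data and $\|a_i\|_2\le R$. Cramer's rule and Hadamard's inequality always allow $R=L^{L/2}$. For perfect graphs [10] and for line graphs [11], coefficients in $\{0,\pm1\}$ suffice, so we can take $R=\sqrt L$.

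**Theorem 1.** *Assume $\sum_t b[t]=\infty$, $\sum_t b[t]^2<\infty$, $W(q^{\min})\le VU'(1)$, and one of the following:*

- *(A) $q^{\max}=\infty$, and $W$ is concave and unbounded;*
- *(B) $q^{\max}<\infty$, and $W(q^{\max})\ge\max_l\nu_l^\star$.*

*Then, from any initial state, $\nu[t]\to\nu^\star$ and $\gamma[t]\to\gamma^\star$ almost surely. The function $\delta$ is nonincreasing, and*
$$\int_0^\infty\delta(V)\,dV=\log|\mathcal N|-H(\bar\gamma).\tag{3}$$
*In particular, $V\delta(V)\le\log|\mathcal N|$, and $V\delta(V)\to0$ as $V\to\infty$. Under (SC), for $\kappa V\ge1$,*
$$\delta(V)\le\frac{2}{\kappa V^2}\Big(1+L^2R^2\log^2(\kappa V|\mathcal N|)\Big).\tag{4}$$

Condition (B) corrects the condition $W(q^{\max})\ge VU'(1)$ printed in [1], which is insufficient because $\nu^\star_l>VU'(1)$. Condition (A) does not involve the network.

*Proof.* We treat (B) first, then reduce (A) to (B), and finally bound the gap.

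**Step 1.** The dual function
$$D(\nu)=A(\nu)+\sum_l\max_{y\in[0,\bar x]}\{VU(y)-\nu_ly\}$$
is $C^1$ and strictly convex, with $\partial_lD=s_l(\nu)-x(\nu_l)$. It is coercive, since $D(\nu)\ge VF(\gamma^0)+\max_m\nu\cdot(m-\gamma^0)$ for any interior point $\gamma^0$ of $\Gamma$. At its minimizer, $x(\nu_l)=s_l(\nu)\in(0,1)$, so $\nu_l=VU'(s_l(\nu))$. By (2), this minimizer is $\nu^\star$, and $s(\nu^\star)=\gamma^\star$.

**Lemma 1 (Averaging).** *Under (B), let $w[t]$ be deterministic and square-summable, and let $\varphi:\mathbb R^L\to\mathbb R^L$ be Lipschitz. Then $\sum_t w[t]\,\varphi(\nu[t])\cdot(S[t]-s(\nu[t]))$ converges almost surely.*

We prove this by the perturbed test function method [12]. Let $\sigma[t]$ be the schedule at the start of slot $t$, and let $Q_\nu$ be its one-slot transition matrix. Put $f_\nu(\sigma)=\varphi(\nu)\cdot(\mathbb E_{\nu,\sigma}S-s(\nu))$.

On the compact parameter box, $Q_\nu$ is smooth and its entries are bounded away from zero. If $\Pi_\nu$ is the matrix with all rows $\pi^\nu$, then $\|(Q_\nu-\Pi_\nu)^j\|_\infty\le2\rho^j$ uniformly, for some $\rho\in(0,1)$. Also $Q_\nu^jf_\nu=(Q_\nu-\Pi_\nu)^jf_\nu$. By telescoping differences of powers, the function
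$$v_t(\nu,\cdot)=\sum_{j\ge0}w[t+j]\,Q_\nu^jf_\nu$$
has size and Lipschitz constant $O(\alpha_t)$, where $\alpha_t=\sum_j(j+1)\rho^j|w[t+j]|$ is square-summable.

Since $v_t=w[t]f_\nu+Q_\nu v_{t+1}$, the quantities
$$w[t]\varphi(\nu[t])\cdot(S[t]-s(\nu[t]))+v_{t+1}(\nu[t],\sigma[t+1])-v_t(\nu[t],\sigma[t])$$
are martingale differences of size $O(\alpha_t+\alpha_{t+1})$, so their sum converges. Replacing $\nu[t]$ by $\nu[t+1]$ in $v_{t+1}$ costs $O(b[t]\alpha_{t+1})$, which is summable. The $v$ terms then telescope, which proves the lemma.

Now let $r_t=\|\nu[t]-\nu^\star\|_2^2$. By uniform continuity of $W'$, the vector $\nu[t+1]$ is the projection of $\nu[t]+b[t](x(\nu[t])-S[t])+o(b[t])$ onto a box containing $\nu^\star$. Hence
$$r_{t+1}\le r_t-2b[t]\,(\nu[t]-\nu^\star)\cdot\nabla D(\nu[t])+\zeta_t+o(b[t]),$$
where $\sum_t\zeta_t$ converges by Lemma 1 with $\varphi(\nu)=2(\nu^\star-\nu)$.

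Put $\tilde r_t=r_t+\sum_{i\ge t}\zeta_i$ and fix $\epsilon>0$. For large $t$, this sequence increases by at most $o(b[t])$. By strict convexity, it decreases by at least $c_\epsilon b[t]$, with $c_\epsilon>0$, whenever it exceeds $\epsilon$. Since $\sum b[t]=\infty$, we get $r_t\to0$. Lemma 1 with $w[t]=1/(t+1)$ and constant $\varphi$, followed by Kronecker's lemma, gives $\gamma[t]\to\gamma^\star$.

**Step 2.** Assume (A). For each $K$ there is $c(K)>0$ with the following property. If $B$ is a nonempty set of links, $\nu\ge0$, and $\nu_l\le K$ outside $B$, then from any schedule
$$\mathbb E\sum_{l\in B}S_l\ge c(K).\tag{5}$$
To see this, give each link a Poisson activation clock and a Poisson release clock. Consider the event that:

- no activation clock outside $B$, and no release clock in $B$, rings during the slot;
- every release clock outside $B$ rings in the first third of the slot;
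- the activation clock of a chosen link of $B$ rings in the second third.

Its probability is bounded below in terms of $K,L,\mu$. On this event some link of $B$ transmits throughout the last third, which proves (5).

The function $x$ is nonincreasing and tends to zero at infinity. Starting from $K_0=W(q^{\min})$, we can therefore choose $K_j>K_{j-1}+1$ with $x(K_j-1)\le c(K_{j-1})/L^2$, for $1\le j\le L$. Define $\psi$ by $\psi(K_0)=0$ and
$$\psi'(y)=\sum_{j=1}^L\frac{\min\{1,(y-K_j+1)^+\}}{c(K_{j-1})}.$$
Then $\sum_l\psi'(\nu_l)x(\nu_l)\le1$ for every $\nu$. If $\max_l\nu_l\ge K_L$, one of the $L$ intervals $(K_{j-1},K_j)$ contains no $\nu_l$. Applying (5) to $B=\{l:\nu_l\ge K_j\}$ then gives $\mathbb E\sum_l\psi'(\nu_l)S_l\ge1$.

Set $G(\nu)=g(\sum_l\psi(\nu_l))$, where $g(0)=0$ and $g'(y)=\min\{1,(y-L\psi(K_L))^+\}$. The gradient of $G$ is Lipschitz, nonnegative, and zero when $\max_l\nu_l\le K_L$. Thus $\nabla G(\nu)\cdot\mathbb E(x(\nu)-S)\le0$ in every state. Concavity of $W$ gives
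$$\nu_l[t+1]\le\max\{K_0,\ \nu_l[t]+b[t](x(\nu_l[t])-S_l[t])\}.$$
Since $\psi$ vanishes below $K_0$, it follows that
$$\mathbb E[G(\nu[t+1])\mid\text{past}]\le G(\nu[t])+Cb[t]^2 .$$
By supermartingale convergence, $G(\nu[t])$ is almost surely bounded, and hence so is $q[t]$.

Run the algorithm with every large integer cap on the same randomness. Almost every uncapped path coincides with one of these capped paths, to which Step 1 applies.

**Step 3.** The function $\Phi(V)=\max_\gamma\{H(\gamma)-V(F(\bar\gamma)-F(\gamma))\}$ is convex, with subgradient $-\delta(V)$. Thus $\delta$ is nonincreasing and $\int_0^\infty\delta=\Phi(0+)-\Phi(\infty)$. The uniform distribution on $\mathcal N$ shows that $\Phi(0+)=\log|\mathcal N|$. Comparing $\gamma^\star$ with $\bar\gamma$ gives
$$V\delta(V)\le H(\gamma^\star)-H(\bar\gamma).\tag{6}$$
So $\gamma^\star\to\bar\gamma$ as $V\to\infty$. Since $H(\bar\gamma)\le\Phi(V)\le H(\gamma^\star)$, we obtain (3). Its two consequences follow from $V\delta(V)\le\int_0^V\delta$ and $V\delta(V)\le2\int_{V/2}^V\delta$.

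For (4) we use the truncation of [8]. By linear programming duality, any $\nu$ equals $\sum_i y_ia_i$ with $y_i\ge0$, where the sum runs over at most $L$ constraints that are tight at a common vertex. With the slacks $\ell_i(\gamma)=c_i-a_i\cdot\gamma$,
$$A(\nu)-\nu\cdot\bar\gamma=\log\sum_m e^{-\sum_iy_i\ell_i(m)}+\sum_iy_i\ell_i(\bar\gamma).$$
Let $\epsilon=1/(\kappa V)$ and $T=\log(|\mathcal N|/\epsilon)$, and replace each $y_i$ by $\min(y_i,T)$. The last sum does not increase. The sum over $m$ is at least $1$, and by integrality every term that changes ends up at most $e^{-T}$. So the expression increases by at most $\epsilon$, and the new vector has norm at most $LRT$.

Taking the infimum over $\nu$ in (2), and using (6) and (1), we get
$$V\delta\le\epsilon+LRT\,\|\gamma^\star-\bar\gamma\|_2\le\epsilon+\frac{V\delta}2+\frac{L^2R^2T^2}{\kappa V}.\tag{7}$$
This is (4). $\square$

## III. Network Size vs. Long-Term Efficiency

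The constant in (4) grows faster than $L$, so (4) gives no uniform guarantee per link. We now ask when such a guarantee holds. Throughout this section we assume (SC). Both optimization problems decompose over connected components, so $\delta$ is additive over them.

### A. Bipartite networks

**Theorem 2.** *Assume (SC). Let the interference graph be bipartite with degrees at most $d$, where $d\ge1$, and let $\beta=\kappa V/d\ge1$. Then*
$$\delta(V)\le\frac{2Ld^2}{\kappa V^2}\,(1+\log^2\beta),\tag{8}$$
$$\|\gamma^\star-\bar\gamma\|_\infty\le\frac{1+\log\big(1+e\beta\log(\beta L)\big)}{\beta}.\tag{9}$$
*Conversely, there are $c,V_0>0$, depending only on $U$, such that the following holds for all $L\ge6$ and $V\ge V_0$. Some forest with $L$ links and degrees at most $3$ has $\delta(V)\ge cL\log^2V/V^2$, and some such forest has*
$$\|\gamma^\star-\bar\gamma\|_\infty\ge c\min\Big\{1,\frac{\log V+\log\log L}{V}\Big\}.$$

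*Proof.* We first find a modulus of continuity for $H$ that separates over links. We then use it globally and on level sets, and finish with the examples.

**Step 1.** Let $\phi(y)=y\log(e/y)$, with $\phi(0)=0$.

**Lemma 2.** *For all $\gamma,\gamma'\in\Gamma$, we have $|H(\gamma)-H(\gamma')|\le d\sum_l\phi(|\gamma_l-\gamma'_l|)$.*

Let $\gamma=s(\nu)$. Then $\gamma_le^{-\nu_l}$ is the probability that $l$ and all its neighbors are idle. Condition on $l$ being idle, and reverse the order of the states on one side of the bipartition. The distribution becomes log-supermodular, so increasing events are positively correlated by the FKG inequality [13]. All neighbors of $l$ lie on one side, and hence
$$1\ge\gamma_le^{-\nu_l}\ge(1-\gamma_l)\prod_{k\sim l}\frac{1-\gamma_l-\gamma_k}{1-\gamma_l}.\tag{10}$$
On a tree the neighbors are conditionally independent, and the second inequality is an equality. This is the Bethe formula of [4].

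Consider a segment of length $h$ in the interior of $\Gamma$, parallel to coordinate $l$. At distance $y$ from its lower end, (10) gives $\log y\le\nu_l\le-d\log(h-y)$. By (2), $H$ changes by at most $d\phi(h)$ along the segment. Any two interior points can be joined through their coordinatewise minimum by changing each coordinate once. This path stays in the interior because $\Gamma$ is down-closed. Continuity of $H$ completes the proof of the lemma.

Put $z=\gamma^\star-\bar\gamma$. Since $\phi(y)\le1/\beta+y\log\beta$, Lemma 2 and (6) give
$$V\delta\le dL/\beta+d\sqrt L\,(\log\beta)\,\|z\|_2 .$$
The last step of (7) now yields (8).

**Step 2.** For (9) we use a level-set truncation in the manner of Stampacchia. Fix $\tau>0$, let $z^\tau$ be $z$ with its coordinates clipped to $[-\tau,\tau]$, and put
$$\gamma'=\bar\gamma+z^\tau,\qquad\gamma''=\bar\gamma+z-z^\tau,\qquad y_l=(|z_l|-\tau)^+.$$
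Both $\gamma'$ and $\gamma''$ have the form $\bar\gamma+f(z)$, where $f$ is odd, nondecreasing and 1-Lipschitz. Thus $f(z_l)$ lies between $0$ and $z_l$, and $f(z_k)+f(z_l)$ lies between $0$ and $z_k+z_l$. For a bipartite graph, $\Gamma$ is described by $0\le\gamma_l\le1$ and by $\gamma_k+\gamma_l\le1$ on edges [10]. So $\gamma',\gamma''\in\Gamma$.

By (SC),
$$U(\gamma'_l)+U(\gamma''_l)-U(\gamma^\star_l)-U(\bar\gamma_l)\ge\kappa\tau y_l .$$
Since $F(\gamma'')\le F(\bar\gamma)$ and $\gamma^\star$ maximizes $VF+H$, we obtain
$$V\kappa\tau\sum_ly_l\le V(F(\gamma')-F(\gamma^\star))\le H(\gamma^\star)-H(\gamma')\le d\sum_l\phi(y_l).$$

Let $g(\tau)=\sum_ly_l$. Except at finitely many $\tau$, the number of positive $y_l$ is $|g'(\tau)|$. While $g>0$, Jensen's inequality gives $\beta\tau\le\log(e|g'|/g)$, that is, $g'/g\le-e^{\beta\tau-1}$. Hence
$$g(\tau)\le L\exp\Big(-\frac{e^{\beta\tau}-1}{e\beta}\Big).$$
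Choose $\tau$ with $e^{\beta\tau}=1+e\beta\log(\beta L)$. Then $\|z\|_\infty\le\tau+g(\tau)\le\tau+1/\beta$, which is (9).

**Step 3.** Take a complete binary tree of depth $n\ge1$. Replace each node by two interfering links, called upper and lower. Join the lower link of each node to the upper links of its children. The upper links form a schedule, and so do the lower links. Therefore $\bar\gamma_l=1/2$ for all $l$.

By symmetry, $\gamma^\star$ takes a single value $a_j$ on the upper links of depth $j$, and a single value $a_j'$ on the lower ones. For $0\le j<n$ put
$$r_j=1-a_j-a_j',\qquad p_j=1-a_j'-a_{j+1},\qquad p_{-1}=1 .$$
Let $E=\|z\|_\infty$ and $w=U'(1/2)$. We may assume $E\le1/4$, so that $\nu_l^\star=Vw+O(VE)$. With $\Lambda=C(1+VE)$ and $C=C(U)$, the equality case of (10) gives
$$|\log(r_jp_{j-1})+Vw|\le\Lambda,\qquad|\log(r_jp_j^2)+Vw|\le\Lambda .$$
Thus $p_j^2\ge e^{-2\Lambda}p_{j-1}$. By induction $p_j\ge e^{-2\Lambda}$, and consequently $r_j\le e^{3\Lambda-Vw}$.

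If $5\Lambda+1>Vw$ and $V$ is large, then $E$ exceeds a positive constant. Otherwise $r_j\le p_j/2$, and
$$2E\ge a_0-a_n=\sum_{j<n}(p_j-r_j)\ge\tfrac n2e^{-2\Lambda}.$$
This gives $nV\le e^{C'(1+VE)}$. In both cases $E\ge c\min\{1,\log(nV)/V\}$ for large $V$.

For the second lower bound, take the largest such tree with at most $L$ links. For the first, take $\lfloor L/6\rfloor$ copies of the tree with $n=1$ and apply (1). Leave the remaining links isolated. $\square$

### B. General networks

Let $\delta_L(V)$ be the largest gap among networks with $L$ links. The next theorem locates the value of $V$ at which the order $L/V$ stops being optimal. It also shows that bounded degree alone does not give (8).

**Theorem 3.** *Assume (SC). There is $c=c(U)>0$ such that, for all large $L$,*
$$\frac{cL}{V}\le\delta_L(V)\le\frac{L\log2}{V}\qquad\text{for }1\le V\le L^{cL}.$$
*For $1\le V\le e^{cL}$, the lower bound holds for some network with degrees at most $6$. In contrast, $\sup_{V\ge L^{L+5}}V\delta_L(V)\to0$ as $L\to\infty$.*

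*Proof.* The upper bound and the last claim follow from Theorem 1 with $|\mathcal N|\le2^L$ and $R=L^{L/2}$. For $V$ in a bounded range, isolated links give the lower bound, so we assume that $V$ is large.

We build networks in which a tiny change of rates releases entropy proportional to the number of links. Ill-conditioned matrices and doubling chains were used earlier, in [8] and [15] respectively, to force large dual solutions.

As in the classical reduction from satisfiability to independent set, we partition the links into cliques called *variables*, whose links are their *values*. Further edges forbid pairs of values. A *law* is a distribution on the schedules that give every variable a value. Let $u$ be the rate vector that is uniform on each variable. If $u$ is the mean of a law, then $\bar\gamma=u$ by Jensen's inequality.

**Step 1.** A *core* is such a network with two distinguished bits $X,Y$. For a law $\pi$, let $\theta(\pi)=\pi(X\ne Y)$, and let $\Delta(\pi)$ be the Euclidean distance from its mean to $u$.

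**Lemma 3.** *Let a core have $L_0\ge8$ links, let $V\ge L_0^3$, and put $\eta=\sqrt{L_0/V}$. Suppose that, for some $\theta_0\in\{0,\frac12\}$:*

1. *some law has mean $u$;*
2. *every law satisfies $|\theta(\pi)-\theta_0|\le6\Delta(\pi)/\eta$;*
3. *some law $\pi'$ has $\theta(\pi')\ge\theta_0+\frac19$ and $\Delta(\pi')\le\eta$, and is uniform on $X$, on $Y$, and on each variable with more than four values.*

*Then the core extends to a network with $L_1\le CL_0$ links and $\delta(V)\ge cL_1/V$, where $c,C$ depend only on $U$. The new links have degree at most $4$. The links of $X$ and $Y$ each gain one neighbor, and the other core links gain none.*

To prove this, attach a chain of $J$ copies of $(X,Y)$, each forced to equal its predecessor. To each copy attach a four-valued variable $Z_i$. One value requires $X=0$, one requires $Y=0$, and two are free.

Given distributions of $(X,Y)$ and of $Z$, consider the largest conditional entropy $\mathsf H(Z\mid X,Y)$ over their legal couplings. This is a concave, upper semicontinuous function of the two distributions, on the compact set where a coupling exists. Let $f_\theta$ be its value when $Z$ is uniform and $X,Y$ are fair bits that differ with probability $\theta$.

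For $\theta=0$ a coupling exists: use the constrained values on $(0,0)$ and the free values on $(1,1)$. For $\theta=1$, give probability $\frac12$ to the legal constrained value and $\frac14$ to each free value. This shows $f_1\ge\frac32\log2$. Now weight the constrained values by $2$ and the free values by $1$. The legal weights total $6,4,4,2$ in the four states of $(X,Y)$, so Gibbs' inequality gives
$$f_\theta\le(1-\theta)\log\sqrt{12}+\theta\log4-\tfrac12\log2<f_1\qquad(\theta<1).$$
By concavity, $f_\theta$ is strictly increasing. Put $g=f_{\theta_0+1/9}-f_{\theta_0}>0$.

By condition 1, the extended network has $\bar\gamma=u$. Extend $\pi'$ using conditionally independent optimal $Z_i$. Its utility loss is at most $C_1\eta^2$ with $C_1=C_1(U)$, because the linear terms cancel within each variable and the perturbed rates are at least $1/8$. Optimality of $\gamma^\star$ gives
$$H(\gamma^\star)\ge J(f_{\theta_0}+g)-C_1L_0.\tag{11}$$

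Fix $J=\lceil2(C_1+3)/g\rceil L_0$, and suppose that $\delta(V)\le\epsilon^2\eta^2$. Let $\rho$ be the probability under $\pi^{\nu^\star}$ that some variable has no value. By concavity,
$$\delta(V)\ge\nabla F(u)\cdot(u-\gamma^\star)\ge U'(1)\rho .$$
Since $\eta\le1/L_0$, we have $\rho L_1=O(\epsilon^2\eta)$. Condition $\pi^{\nu^\star}$ on every variable having a value. By (1), the mean of the resulting law is within $O(\epsilon\eta)$ of $u$.

By condition 2, the distributions of $(X,Y)$ and of each $Z_i$ are then within $O(\epsilon)$ of those defining $f_{\theta_0}$. For a small enough constant $\epsilon$, we thus have $\mathsf H(Z_i\mid X,Y)\le f_{\theta_0}+g/2$ and $\rho L_1\le1$. The chain rule for entropy gives
$$H(\gamma^\star)\le(1+\rho L_1+L_0)\log2+J(f_{\theta_0}+g/2)\le2L_0+J(f_{\theta_0}+g/2).$$
This contradicts (11). Hence $\delta(V)>\epsilon^2L_0/V$, which proves the lemma.

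**Step 2.** We construct a core for $V\le L^{cL}$. We claim that there is $c_0>0$ such that, for large $n$ and $1\le K\le n^{c_0n}$, some $M\in\{0,\pm1\}^{n\times n}$ and $v\in[0,1]^n$ satisfy
$$\sum_iv_i\ge\frac n2,\qquad\|Mv\|_2\le\frac1K,\qquad\|p\|_\infty\le4K\|Mp\|_2\ \text{ for all }p.\tag{12}$$

For an invertible matrix, let $\chi$ be the largest Euclidean row norm of its inverse, attained in row $o$. Alon and Vu [14] showed that some invertible $k\times k$ matrix of zeros and ones has an inverse entry of magnitude at least $k^{k/2}2^{-O(k)}$. Hadamard's inequality gives $\chi\le k^{k/2}$ for every such matrix. Taking the largest $k$ with $k^{k/2}\le K$, we get a matrix with $\max\{1,2^{-O(k)}K\}\le\chi\le K$.

Adding two unknowns $p',p''$ and the two rows $p'-p_o$ and $p''-p'-p_o$ changes $\chi^2$ to $4\chi^2+2$. After $O(k)$ such steps, $K\le\chi\le3K$. The size is then at most $n/2$ if $c_0$ is small. An extremal vector satisfies $v_o=\|v\|_\infty=1$ and $\|Mv\|_2=1/\chi$. Fill up to size $n$ with new unknowns $p'$ and rows $p'-p_o$, and extend $v$ by ones. This raises $\chi^2$ by $1$ in total. Changing column signs makes $v\ge0$, which proves (12).

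The core has bits $X,Y$ and a variable $I=(i,\xi,\xi')\in[n]\times\{\pm1\}^2$, with the constraint $(-1)^Y=-\xi$. Write $B=(-1)^X$. For each row $j$ and each sign, define
$$T_j^\pm(I)=\begin{cases}\xi M_{ji}&\text{if }M_{ji}\ne0,\\ \pm\xi'&\text{otherwise,}\end{cases}$$
and add a four-valued variable forced to equal $(T_j^\pm(I),B)$. This needs only pairwise constraints, and $L_0=12n+4$.

For any law, let $p_i$ be the expectation of $\xi B$ times the indicator that $I$ has index $i$. Then
$$\theta(\pi)=\tfrac12+\tfrac12\sum_ip_i,\qquad 2(Mp)_j=\mathbb E[T_j^+B]+\mathbb E[T_j^-B].$$
The second identity and the Cauchy–Schwarz inequality give $\|Mp\|_2\le\sqrt2\,\Delta(\pi)$. By (12), $|\theta(\pi)-\frac12|\le3nK\Delta(\pi)$.

Taking $I$ and $B$ uniform and independent gives mean $u$. For $\pi'$, take $I$ uniform and $\mathbb E[B\mid I]=\xi v_i$. Then $B$ and all $T_j^\pm$ have mean zero, and $\mathbb E[T_j^\pm B]=(Mv)_j/n$. Hence $\theta(\pi')\ge\frac34$ and $\Delta(\pi')\le1/(nK)$.

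Choose the least $n$ with $n^{c_0n}\ge V$, and set $K=1/(n\eta)$. For large $V$ we have $V\ge L_0^3$ and $1\le K\le V$, so Lemma 3 applies with $\theta_0=\frac12$. If $V\le L^{cL}$ with $c$ small, then $L_1\le L$. Taking $\lfloor L/L_1\rfloor$ disjoint copies, padded with isolated links, gives the lower bound.

**Step 3.** For bounded degree, take bits $X_i,Y_i$ for $1\le i\le k$, with $(X,Y)=(X_k,Y_k)$. Forbid $(X_1,Y_1)=(1,0)$. For each $i\ge2$ and $\xi\in\{0,1\}$, add a six-valued variable, called a *pointer*. A first pair of its values requires $X_i=0$, and a second pair requires $Y_i=1$. The fifth value requires $X_{i-1}=\xi$, and the sixth requires $Y_{i-1}=\xi$. Here $L_0=16k-12$, and all degrees are at most $6$, also after the extension of Lemma 3.

Both pointers of level $i$ have a legal value exactly when $X_i>Y_i$ implies $X_{i-1}\ne Y_{i-1}$. For any law, therefore,
$$\pi(X_i\ne Y_i)=2\pi(X_i>Y_i)+\mathbb E(Y_i-X_i)\le2\pi(X_{i-1}\ne Y_{i-1})+2\Delta(\pi),$$
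where the first term on the right is absent for $i=1$. So $\theta(\pi)\le2^{k+1}\Delta(\pi)$.

In a *base* law, $X_i=Y_i$, and these common values are independent fair bits. The two pairs of a pointer are then legal on complementary events of probability $\frac12$. Its last two values are legal on half of each event. Hence each pointer can be given any distribution in which both pairs have mass in $[\frac14,\frac12]$. In particular, some base law has mean $u$.

Define an *excited* law by descending from level $k$. At each level $i\ge2$, choose $(1,0)$ or $(0,1)$ with equal probability, until $(0,1)$ first occurs. Below that level, use equal fair bits. If level $1$ is reached first, put $(0,1)$ there. Give the pointers any legal values. All bits are fair except $X_1$ and $Y_1$, whose means differ from $\frac12$ by $2^{-k}$.

Let $\pi'$ be excited with probability $\frac19$ and base otherwise. If a pointer has excited distribution $p$, give it the base distribution with entries $(\frac32-p_j)/8$. Both pairs then have mass in $[\frac14,\frac38]$, and the pointer is uniform under $\pi'$. Thus $\theta(\pi')=\frac19$ and $\Delta(\pi')\le2^{-k}$.

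Choose the least $k$ with $(16k-12)4^k\ge V$. For large $V$ we have $2^{-k}\le\eta\le3\cdot2^{-k}$ and $V\ge L_0^3$, so Lemma 3 applies with $\theta_0=0$. Since $L_1=O(\log V)$, disjoint copies give the lower bound whenever $V\le e^{cL}$. $\square$

## IV. Access Intensity vs. Long-Term Efficiency

In [1], short-term unfairness is traced to the largest access intensity $\max_le^{\nu^\star_l}$, because holding times must grow with it to keep collisions rare. We do not analyze collisions. Our results do determine the intensity that Algorithm 1 needs in the ideal model.

Take $U=\log$ and degrees at most $d$, so that $\nu^\star_l\gamma^\star_l=V$. For a schedule $m$, let $m'$ be obtained by removing the neighbors of $l$ and adding $l$. This map is at most $2^{d+1}$-to-one, so the ratio $\pi^{\nu^\star}(m')/\pi^{\nu^\star}(m)$ has expectation at most $2^{d+1}$. Jensen's inequality gives
$$\nu^\star_l-\nu^\star_l\gamma^\star_l-\sum_{k\sim l}\nu_k^\star\gamma_k^\star\le(d+1)\log2 .$$
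Therefore $V<\nu^\star_l\le(d+1)(V+\log2)$.

Now fix $d\ge6$, and choose the least $V$ that guarantees a gap per link of at most $\varepsilon$ for all network sizes. As $\varepsilon\to0$, Theorems 2 and 3 show that the resulting intensity is
$$\exp\Theta\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big)\ \text{ for bipartite networks},\qquad \exp\Theta(1/\varepsilon)\ \text{ for all networks}.$$
So an intensity exponential in the inverse gap, as predicted in [1], is necessary for Algorithm 1 on general bounded-degree networks. On bounded-degree bipartite networks, which include square grids, the exponent drops to nearly its square root.
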